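# The FAST statistic determines the joint Cox model

Claude

*Autonomous unpublished manuscript*

**Summary.** In linear regression, the marginal covariances used for independent screening determine the joint model once the feature distribution is known. We ask whether this holds for their survival counterpart, the FAST statistic of Gorst-Rasmussen and Scheike. We show that the population FAST statistic is the gradient of a strictly convex function, evaluated at the joint Cox coefficients. The function depends only on the law of the outcomes and, separately, on the law of the features and censoring times. Effects may be of any size, and censoring may depend on any feature. Univariate Cox coefficients do not share this property: they can be identical under models with disjoint sets of relevant features. We also characterize the time scalings of the FAST statistic which preserve it. Finally, we estimate sparse Cox models in ultra-high dimension by convex programming, without any record linking features to outcomes. Under random censoring the estimator attains the minimax rate.

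## 1. Introduction

Large biomarker studies with a survival endpoint usually start from one marginal statistic per feature. Often little else is released, since records linking features to outcomes cannot be shared. It then matters how much of the joint regression model these statistics retain.

Gorst-Rasmussen and Scheike (2011), henceforth GS, proposed the vector of marginal log-rank scores, which they called the FAST statistic, as a survival analogue of the correlations screened by Fan and Lv (2008). Their sure screening theorem needs a linear regression condition on the features, a restriction on censoring, and a marginal signal for every relevant feature. Later marginal procedures also need such a signal (Zhao and Li, 2012; Xu, Li and Ying, 2020). Joint procedures such as the Cox lasso (Huang et al., 2013) do not, but they use the linked records.

In linear regression this conflict does not arise. Marginal covariances can be combined with a reference panel, that is, a separate sample of features without outcomes (Yang et al., 2012; Mak et al., 2017). The closest earlier result is that of Li, Cai and Li (2022), who found the minimax rate for sparse linear regression in this setting. Kundu, Tang and Chatterjee (2019) combined reduced-model estimates with a panel for parametric models of fixed dimension. The Cox model is different: its baseline is infinite-dimensional, its partial likelihood involves every risk set, and its marginal hazards are not proportional. We know of no earlier result on whether a vector of marginal statistics identifies it.

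In this paper we prove that the FAST statistic identifies the Cox model, and every other linear transformation model with a known link. We show by example that univariate Cox coefficients do not. We then turn the identification result into estimators which need neither a marginal signal nor the linear regression condition. Proofs are collected in the appendix.

## 2. The FAST statistic and a moment identity

Let $T>0$ be a survival time and $Z\in\mathbb R^p$ a feature vector with finite mean. The censoring time $C$ includes the end of the observation window, so $C\le\tau$. Put $X=T\wedge C$, $\Delta=1(T\le C)$, $N(t)=\Delta 1(X\le t)$, $Y(t)=1(X\ge t)$ and $\pi(t)=EY(t)$. Throughout, $T$ and $C$ are independent given $Z$, the function $S(t|z)=\Pr(T>t\mid Z=z)$ is continuous in $t$, and $\pi(\tau)>0$.

For $n$ independent replicates, let $\bar N$ and $\bar Y$ be the sample means of $N$ and $Y$, and let $\bar Z(t)$ be the mean feature vector among those at risk. Write $\hat H(t)=\int_0^t \bar Y^{-1}d\bar N$ and $H(t)=\int_0^t\pi^{-1}dEN$. The FAST statistic and its population version are

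$$d=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i-\bar Z(t)\}\,dN_i(t)=\frac1n\sum_{i=1}^nZ_i\{\Delta_i-\hat H(X_i)\},\qquad \delta=E[Z\{\Delta-H(X)\}]. \tag{1}$$

Define a finite measure $Q$ on $\mathbb R^p\times[0,\tau]$ by

$$\int h\,dQ=E\Big\{h(Z,C)+\int_0^Ch(Z,t)\,dH(t)\Big\}. \tag{2}$$

It depends only on the law of $(Z,C)$ and the law of $(X,\Delta)$. Conditioning on $(Z,C)$ gives

$$\int h(z,t)S(t|z)\,dQ=E\Big\{(1-\Delta)h(Z,X)+\int_0^\tau h(Z,t)Y(t)\,dH(t)\Big\}.$$

Take first a bounded $h=h(t)$, using $\pi\,dH=dEN$, and then $h=z$. This yields

$$\int h(t)S(t|z)\,dQ=Eh(X),\qquad \int zS(t|z)\,dQ=EZ-\delta. \tag{3}$$

The same positive measure occurs in both equations, and this is the source of convexity below. Disintegrate it as $Q(dz,dt)=Q_t(dz)\nu(dt)$. By (3),

$$\Pr(X\in dt)=\{1-u(t)\}\,\nu(dt),\qquad\text{where }u(t)=1-\int S(t|z)\,Q_t(dz). \tag{4}$$

So $u$ is also determined, $\nu$-almost everywhere, by the two unlinked laws.

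## 3. Identification with the FAST statistic

Fix a continuous, strictly increasing distribution function $F$ on $\mathbb R$, called the link.

*Assumption 1.* $S(t|z)=1-F\{a^0(t)+z^\top\alpha^0\}$ for some $\alpha^0\in\mathbb R^p$ and some unknown $a^0:[0,\tau]\to[-\infty,\infty)$.

*Assumption 2.* $\Pr(T\le\tau)>0$, and the law of $Z$ given $C=\tau$ is not concentrated on a hyperplane.

The link $F(y)=1-\exp(-e^y)$ gives the Cox model, and the logistic link gives the proportional odds model.

Let $P$ be a law on $\mathbb R^p$ with finite mean, and write $Ph=\int h\,dP$. For $0<u<1$, let $b_P(\beta,u)$ be the root $b$ of $PF(b+\beta^\top Z)=u$. Define

$$g_P(\beta,u)=\mathrm{Cov}_P\big[Z,F\{b_P(\beta,u)+\beta^\top Z\}\big],\qquad \psi_P(\beta,u)=\int_0^1\beta^\top g_P(r\beta,u)\,dr,$$

with $g_P=0$ when $u$ is 0 or 1.

### 3.1 The general case of independent censoring

Set

$$\Psi(\beta)=\int\psi_{Q_t}\{\beta,u(t)\}\,\nu(dt)+\beta^\top\Big[EZ-\int z\{1-u(t)\}\,dQ\Big]. \tag{5}$$

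**Theorem 1.** *Under Assumptions 1–2, $\Psi$ is strictly convex and continuously differentiable, and*

$$\delta=\nabla\Psi(\alpha^0).$$

*Hence $\alpha^0$ is the unique minimizer of $\Psi(\beta)-\beta^\top\delta$. It is determined by $\delta$, the law of $(Z,C)$ and the law of $(X,\Delta)$.*

The features may be discrete or strongly dependent, and a relevant feature may have $\delta_j=0$. GS observed that feature-dependent censoring confounds the relation between $\delta$ and $\alpha^0$. Theorem 1 shows that the confounding can be undone exactly when the law of $(Z,C)$ is available. This is the case, for example, when potential follow-up is fixed by the date of enrolment.

There is also a consequence for ordinary screening. If the law of $(Z,C)$ is unchanged by swapping features $j$ and $k$, so is $\Psi$. Strict convexity then shows that $\alpha^0_j>\alpha^0_k$ implies $\delta_j>\delta_k$.

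### 3.2 The special case of random censoring

Call censoring random if $C$ is independent of $(T,Z)$. Then $Q_t$ is the law $P$ of $Z$, and $u(t)=\Pr(T\le t)=1-e^{-H(t)}$. By (4), the linear term in (5) vanishes and

$$\Psi(\beta)=E\big[e^{H(X)}\psi_P\{\beta,1-e^{-H(X)}\}\big]. \tag{6}$$

In this case $\delta$ is, up to sign and centring, an average of at-risk means, as in Lemma 5 of GS. To describe its range, put

$$k_P(v,u)=\max\{\mathrm{Cov}_P(v^\top Z,\phi(Z)):0\le\phi\le1,\ P\phi=u\},\qquad k(v)=\int k_P\{v,u(t)\}\,\nu(dt).$$

The next result does not use Assumption 1.

**Theorem 2.** *Suppose that censoring is random and Assumption 2 holds.*

*(a) $\nabla\Psi$ is a homeomorphism of $\mathbb R^p$ onto $\mathcal R=\{x:v^\top x<k(v)\text{ for all }v\ne0\}$.*

*(b) If $0<S(\tau|Z)<1$ almost surely, there is exactly one $\beta^*$ with $\nabla\Psi(\beta^*)=\delta$.*

*(c) Suppose in addition that, for some $\alpha^0\ne0$, $S(t|z)$ is a strictly decreasing function of $z^\top\alpha^0$ for each $t>0$, and that $E(Z\mid Z^\top\alpha^0)$ is affine. Then $\beta^*$ is a positive multiple of $\alpha^0$.*

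By (b), the FAST statistic of essentially any survival model is reproduced by exactly one Cox model with the same feature and outcome laws. These summaries therefore cannot reveal the link. By (c), the direction of $\beta^*$ is still correct under a wrong link when the linear regression condition of GS holds.

Theorems 1–2 parallel the mean value parametrization of exponential families (Barndorff-Nielsen, 1978) and the theorem of Chow (1961) on threshold functions. Integrating a link to obtain a convex loss is the matching loss idea of Auer, Herbster and Warmuth (1996).

### 3.3 Comparison with univariate Cox coefficients

The univariate Cox coefficient of feature $j$ is the root of the limiting partial likelihood score for that feature alone (Struthers and Kalbfleisch, 1986). One might expect these coefficients to carry at least as much information as $\delta$.

**Theorem 3.** *There is a $\tau$ with the following property. Let $p\ge2$ and $C\equiv\tau$, and let $T$ have hazard $\exp(Z_k)$, where $Z_k$ is the $k$th feature. Each statement below holds for some bounded, exchangeable feature law with nonsingular covariance matrix.*

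*(a) All $p$ univariate Cox coefficients equal 1, whatever the value of $k$.*

*(b) Feature $k$ has univariate Cox coefficient 1 and every other feature has a larger one, whereas $\delta_k>\delta_j>0$ for $j\ne k$.*

In (a), the $p$ models also share the laws of $(Z,C)$ and $(X,\Delta)$. So Theorem 1 is false for univariate Cox coefficients. In (b), screening by Cox coefficients ranks the only relevant feature last and FAST screening ranks it first, although the joint model is a Cox model. GS closed by asking whether misspecification of the univariate Cox model matters for screening. With dependent features, it can.

### 3.4 Time-dependent scaling

GS also suggested weighting the integrand in (1). The population version is

$$\delta^w=E\int_0^\tau w(t)\{Z-e(t)\}\,dN(t),\qquad e(t)=E(Z\mid X\ge t).$$

We take $w$ left-continuous, of bounded variation, and positive on $(0,\tau]$. Let censoring be random. Fix the law of $C$ and the marginal distribution function $u$ of $T$, assumed strictly increasing on $[0,\tau]$. A model satisfying Assumption 1 is then specified by $P$ and $\alpha^0$.

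**Theorem 4.** *The map $\alpha^0\mapsto\delta^w$ is injective for every $p$ and every $P$ satisfying Assumption 2 if and only if $w\pi$ is nonincreasing on $(0,\tau]$. Otherwise injectivity fails for a four-point law in the plane.*

The Gehan weight $w=\pi$ and the Peto–Prentice weight $w=1-u$ qualify. The weight $w=u$, which stresses late events, does not. Related monotonicity conditions occur for two-sample tests (Gill, 1980; Magirr and Burman, 2019).

## 4. Beyond identification – estimation without linked records

Suppose that the study releases only $d$ and the outcomes $(X_i,\Delta_i)$. The latter amount to a Kaplan–Meier curve with its censoring marks. We also have a reference panel of $m$ independent copies of $Z$, with empirical law $P_m$.

In this section $F$ is the Cox or the logistic link, $p\ge2$, $s\ge1$, $n_0=n\wedge m$, and $\|\cdot\|$ is the Euclidean norm.

*Assumption 3.* $EZ=0$, and there is a $K\ge1$ such that $\pi(\tau)\ge1/K$ and $\Pr(\Delta=1)\ge1/K$. For every unit vector $v$, the variable $v^\top Z$ has sub-Gaussian norm at most $K$, and $\mathrm{Var}(v^\top Z\mid C=\tau)\ge1/K$.

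### 4.1 Random censoring

The sample version of (6) is the convex function

$$\hat\Psi(\beta)=\frac1n\sum_{i=1}^ne^{\hat H(X_i)}\psi_{P_m}\{\beta,1-e^{-\hat H(X_i)}\}.$$

We combine it with the multi-stage relaxation of Zhang (2013). Unlike iterated screening, the procedure never returns to the study records.

*Algorithm 1.* Choose $\lambda,\gamma>0$ and set $\mathcal A_0=\emptyset$. For $r=1,2,\dots$:

1. Let $\hat\beta^{(r)}$ minimize $\hat\Psi(\beta)-\beta^\top d+\lambda\sum_{j\notin\mathcal A_{r-1}}|\beta_j|$.
2. Set $\mathcal A_r=\{j:|\hat\beta^{(r)}_j|>\gamma\}$.

**Theorem 5.** *Suppose that censoring is random and Assumption 3 holds. Let $\delta=\nabla\Psi(\beta^*)$, where $\|\beta^*\|\le\sigma\le K$ and the support $\mathcal M$ of $\beta^*$ has at most $s$ elements. Put*

$$\varepsilon=n^{-1/2}+\sigma m^{-1/2}.$$

*There are constants $c_1,\dots,c_5$, depending only on $K$, such that if $n_0\ge c_1s\log p$ and $\lambda=c_2\varepsilon\sqrt{\log p}$, the following hold with probability at least $1-c_3/p$.*

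*(a) $\|\hat\beta^{(1)}-\beta^*\|\le c_4\varepsilon\sqrt{s\log p}$.*

*(b) If $c_5\varepsilon\sqrt{s+\log p}\le\gamma\le\frac12\min_{j\in\mathcal M}|\beta^*_j|$, then $\mathcal A_r=\mathcal M$ and $\|\hat\beta^{(r)}-\beta^*\|\le c_4\varepsilon\sqrt{s+\log p}$ for all $r\ge2+\log_2s$.*

Under Assumption 1 the target is $\beta^*=\alpha^0$. Suppose that $m\ge n$ and the nonzero coefficients are at least of order $n^{-\kappa}$, with $\kappa>0$. For bounded $s$, selection is then exact when $\log p=o(n^{1-2\kappa})$. For sub-Gaussian features, GS obtain a superset of $\mathcal M$ when $\log p=o\{n^{(1-2\kappa)/2}\}$ and the marginal covariances are of order $n^{-\kappa}$.

For the lower bound, let $\mathcal P(s,\sigma)$ consist of the Cox models with unit baseline hazard, $C\equiv\tau=1$, at most $s$ nonzero coefficients, $\|\alpha^0\|\le\sigma\le1$, and centred Gaussian features with covariance eigenvalues in $[1/4,9/4]$. These models satisfy Assumption 3 with an absolute $K$.

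**Theorem 6.** *Let the panel be independent of the study. Suppose that $p$ exceeds an absolute constant, $2\le s\le\sqrt p$, and $s\log p\le\min(m,n\sigma^2)$. There is an absolute $c>0$ such that the following hold for procedures based on $d$, the outcomes and the panel.*

*(a) For every estimator, some model in $\mathcal P(s,\sigma)$ gives $\Pr(\|\hat\alpha-\alpha^0\|\ge c\varepsilon\sqrt{s\log p})\ge1/2$.*

*(b) Every estimator of the support errs with probability at least $1/2$ under some model in $\mathcal P(s,\sigma)$ whose nonzero coefficients all have modulus at least $c\varepsilon\sqrt{\log p}$.*

The minimax rate is thus $\{s\log p\,(n^{-1}+\sigma^2m^{-1})\}^{1/2}$. It has the form found by Li, Cai and Li (2022) for linear regression, so the unknown baseline and the censoring cost only constants. The selection threshold in Theorem 5 is of optimal order when $s=O(\log p)$.

### 4.2 Feature-dependent censoring

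Now let the panel consist of $m$ independent copies $(\tilde Z_k,\tilde C_k)$ of $(Z,C)$. Estimating the conditional laws $Q_t$ in (5) would require smoothing, which the following construction avoids.

Define $\hat Q$ by (2) with $P_m$ and $\hat H$ in place of their population versions. With $\Phi(y)=\int_0^y\{F(x)-1\}dx$, put

$$L(\beta,a)=\int\Phi\{a(t)+\beta^\top z\}\,d\hat Q+\frac1n\sum_{i=1}^na(X_i)+\beta^\top(P_mZ-d).$$

This loss is jointly convex, and its stationarity equations are the sample version of (3). Functions of time are needed only on the grid formed by the $X_i$, the $\tilde C_k$ and $\tau$. For such a function $h$, let $\|h\|_V$ be $|h(\tau)|$ plus the total variation of $h$.

For each $\beta$, define a provisional baseline $a_\beta$ by

$$P_m\big[1(C\ge t)F\{a_\beta(t)+\beta^\top Z\}\big]=q(t):=\max\{P_m(C\ge t)-\bar Y(t),\,1/n_0\}. \tag{7}$$

Finally, let $\mathcal B=\{\beta:\|\beta\|\le K,\ \max_k|\beta^\top\tilde Z_k|\le K\}$.

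*Algorithm 2.* Set $\hat\beta^{(0)}=0$. For $r=1,2,\dots$, let $(\hat\beta^{(r)},\hat h)$ minimize

$$L(\beta,\,a_{\hat\beta^{(r-1)}}+h)+\lambda(\|\beta\|_1+\|h\|_V)\qquad\text{over }\beta\in\mathcal B,\ \|h\|_\infty\le2K.$$

**Theorem 7.** *Suppose that Assumptions 1 and 3 hold, $\alpha^0$ has at most $s$ nonzero entries, $\|\alpha^0\|\le K$, and $|Z^\top\alpha^0|\le K$ almost surely. There are constants $c_1,\dots,c_4$, depending only on $K$, such that if $n_0\ge c_1s\log p$ and $\lambda=c_2(\log p/n_0)^{1/2}$, then with probability at least $1-c_3/p$ the algorithm is well defined and*

$$\|\hat\beta^{(r)}-\alpha^0\|\le c_4(s\log p/n_0)^{1/2}\qquad\text{for all }r\ge1+\log_2n_0.$$

No model, sparsity or smoothness is assumed for the dependence of $C$ on $Z$.

## 5. Discussion

The analogy between the FAST statistic and correlation extends from screening to recovery of the joint model. For data release, this favours reporting unstandardized log-rank scores together with the Kaplan–Meier curve. By Theorem 3, univariate hazard ratios are not in general a substitute for the scores.

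The results have limits. The panel must come from the study population, and the link must be known unless the linear regression condition holds. Our lower bound uses Gaussian features, so it does not cover the bounded risk scores of Theorem 7. We have not determined the selection threshold when $s$ is much larger than $\log p$. The tuning constants are theoretical, and we report no numerical experiments.

## Appendix: proofs

**Lemma 1.** *For $0<u<1$, the function $\psi_P(\cdot,u)$ is convex, with continuous gradient $g_P(\cdot,u)$ of norm at most $2P\|Z\|$. If $\eta=b_P(\beta,u)+\beta^\top Z$ and $\eta'=b_P(\beta',u)+\beta'^\top Z$, then*

$$(\beta'-\beta)^\top\{g_P(\beta',u)-g_P(\beta,u)\}=P[(\eta'-\eta)\{F(\eta')-F(\eta)\}]. \tag{8}$$

*Moreover, $v^\top g_P(rv,u)\to k_P(v,u)$ as $r\to\infty$.*

*Proof.* We may centre $Z$. With $\Phi'=F-1$, the function $P\Phi(b+\beta^\top Z)+(1-u)b$ is jointly convex and continuously differentiable. Its unique minimizer in $b$ is $b_P(\beta,u)$, which is continuous in $\beta$. The partial minimum is therefore convex with gradient $g_P$, and it differs from $\psi_P$ by a constant. The norm bound is immediate. Equation (8) holds because $PF(\eta)=PF(\eta')$.

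For the limit, put $W=v^\top Z$, $y_r=-b_P(rv,u)/r$ and $\phi_r=F\{r(W-y_r)\}$. The $y_r$ stay bounded, since $P\phi_r=u\in(0,1)$. For any $\phi$ in the definition of $k_P$ and any $x>0$,

$$P\{W(\phi-\phi_r)\}=P\{(W-y_r)(\phi-\phi_r)\}\le x+\max\{1-F(rx),F(-rx)\}\,P|W-y_r|.$$

Let $r\to\infty$ and then $x\to0$. ∎

*Proof of Theorem 1.* By Lemma 1 and dominated convergence, $\Psi$ is convex and continuously differentiable, and may be differentiated under the integral. By (4), for $\nu$-almost every $t$, either $u(t)=0$ and $S(t|\cdot)=1$, or $a^0(t)=b_{Q_t}\{\alpha^0,u(t)\}$. In both cases,

$$\int zS(t|z)\,Q_t(dz)=\{1-u(t)\}Q_tZ-g_{Q_t}\{\alpha^0,u(t)\}.$$

Integrating against $\nu$ and using (3) gives $\delta=\nabla\Psi(\alpha^0)$.

Since $H$ is continuous, $\nu\{\tau\}=\Pr(C=\tau)>0$ and $Q_\tau$ is the law of $Z$ given $C=\tau$. Also $0<u(\tau)<1$. By Assumption 2, (8) is strictly positive for $P=Q_\tau$ and $\beta\ne\beta'$. Hence $\Psi$ is strictly convex. ∎

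*Proof of Theorem 2.* (a) Strict convexity follows as above. For $v\ne0$ it gives $v^\top\nabla\Psi(\beta)<v^\top\nabla\Psi(\beta+v)\le k(v)$, so the range lies in $\mathcal R$.

Conversely, let $x\in\mathcal R$. By Lemma 1, $v^\top\nabla\Psi(rv)\to k(v)>v^\top x$. The convex function $\Psi(\beta)-\beta^\top x$ thus tends to infinity along every ray from the origin. It has bounded sublevel sets and attains its minimum, at which $\nabla\Psi=x$. Finally, a continuous injection of $\mathbb R^p$ into itself is a homeomorphism onto its image, by invariance of domain.

(b) Equations (3)–(4) give

$$\delta=\int\mathrm{Cov}\{Z,1-S(t|Z)\}\,\nu(dt). \tag{9}$$

In a direction $v\ne0$, the integrand is at most $k_P\{v,u(t)\}$. By the Neyman–Pearson lemma, a maximizing $\phi$ takes only the values 0 and 1, almost surely, outside one hyperplane. The inequality is therefore strict at the atom $t=\tau$, and $\delta\in\mathcal R$.

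(c) Put $W=Z^\top\alpha^0$. There is a vector $\ell$ with $\mathrm{Cov}\{Z,\phi(W)\}=\ell\,\mathrm{Cov}\{W,\phi(W)\}$ for all bounded $\phi$. Hence $\delta=\ell\,\alpha^{0\top}\delta$ and $\nabla\Psi(r\alpha^0)=\ell\,\alpha^{0\top}\nabla\Psi(r\alpha^0)$. Part (b), applied to the single feature $W$, provides an $r$ for which the two scalar factors agree. Thus $\beta^*=r\alpha^0$. Since $\alpha^{0\top}\delta>0$ by (9), and $\nabla\Psi(0)=0$, we have $r>0$. ∎

*Proof of Theorem 3.* Let $Z_j=B(c+\xi_j)$, where $B$ is Bernoulli with mean $\theta$, the $\xi_j$ are uniform signs, and all are independent. By exchangeability we may take $k=1$. The limiting score for feature $j$ is

$$U_j(b)=E(Z_j\Delta)-\int_0^\tau E\{Z_je^{bZ_j}Y(t)\}\frac{E\{e^{Z_1}Y(t)\}}{E\{e^{bZ_j}Y(t)\}}\,dt.$$

It is strictly decreasing and changes sign, because every value of $Z_j$ has positive probability both among the events and among those at risk at $\tau$. Since $E(Z_1\Delta)=\int_0^\tau E\{Z_1e^{Z_1}Y(t)\}dt$, we have $U_1(1)=0$.

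Let $j\ne1$. As $\theta\to0$, the ratio in the integrand tends to 1 uniformly on $[0,\tau]$. Hence

$$U_j(1)/\theta\to E\{Z_j(\Delta-e^{Z_j}X)\mid B=1\}.$$

As $\tau\to\infty$, this limit tends to

$$E\{(c+\xi_j)(1-e^{\xi_j-\xi_1})\}=-\sinh(1)\{c\sinh(1)+\cosh(1)\},$$

which is positive at $c=-2$ and negative at $c=0$. Fix $\tau$ large and then $\theta$ small so that $U_j(1)$ has these two signs. Neither choice depends on $p$ or $j$. By continuity, $U_j(1)=0$ for some $c\in(-2,0)$, which proves (a).

For (b), take $c=-2$, so that the root of $U_j$ exceeds 1. By (9), $\delta_j=\mathrm{Cov}\{Z_j,\phi(Z_1)\}$ for a strictly increasing $\phi$. The function $E(Z_j\mid Z_1)=-2B$ is nondecreasing and nonconstant in $Z_1\in\{-3,-1,0\}$, so $\delta_j>0$. Also $\delta_1-\delta_j=\theta\{\phi(-1)-\phi(-3)\}/2>0$. ∎

*Proof of Theorem 4.* Random censoring gives $E[\{Z-e(t)\}dN(t)]=-\pi(t)\,de(t)$ and $e(t)=EZ-g_P\{\alpha^0,u(t)\}/\{1-u(t)\}$. Define a signed measure $\mu$ on $(0,\tau]$ by $\mu[t,\tau]=w(t)\pi(t)$. Let $\tilde\mu$ be the image of $\mu(dt)/\{1-u(t)\}$ under $u$. By Fubini's theorem,

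$$\delta^w=\int g_P(\alpha^0,x)\,\tilde\mu(dx).$$

The measure $\tilde\mu$ has a positive atom at $u(\tau)$. If $w\pi$ is nonincreasing, then $\tilde\mu\ge0$, and (8) gives injectivity.

Otherwise $\tilde\mu$ has nonzero positive and negative parts in $(0,1)$. Let $\xi$ be a uniform sign with law $P_\xi$. Put $\varphi(x)=g_{P_\xi}(1,x)$ on $(0,1)$ and $\varphi=0$ elsewhere. This function is continuous, and positive on $(0,1)$. For $I=[x_0,x_0+h]\subset(0,1)$, set

$$J(I)=\int\varphi\{(x-x_0)/h\}\,\tilde\mu(dx).$$

The rescaled kernels form an approximate identity, up to a positive factor. If $J$ had only one sign, so would $\tilde\mu$. Hence there are intervals with $J(I^+)>0>J(I^-)$.

Let $P_I$ be the law under which $Z_1=1,0,-1$ with probabilities $x_0,h,1-x_0-h$, and $Z_2=\xi1(Z_1=0)$ with $\xi$ independent of $Z_1$. Take $\alpha^0=(M,1)$, $b=b_{P_I}(\alpha^0,x)$ and $y=EF(b+\xi)$. The second coordinate of $g_{P_I}(\alpha^0,x)$ is $h\varphi(y)$, and

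$$x=x_0F(b+M)+hy+(1-x_0-h)F(b-M).$$

Let $M\to\infty$ along a subsequence on which $b$ converges in $[-\infty,\infty]$. A finite limit gives $y\to(x-x_0)/h$. The limit $-\infty$ gives $y\to0$ and $x\le x_0$. The limit $+\infty$ gives $y\to1$ and $x\ge x_0+h$. In every case, $\varphi(y)\to\varphi\{(x-x_0)/h\}$.

By dominated convergence, for some fixed $M$ the coordinate $\delta^w_2$ is positive under $P_{I^+}$ and negative under $P_{I^-}$. By continuity it vanishes under a mixture of the two. This mixture is supported on $(\pm1,0),(0,\pm1)$ and is invariant under $z_2\mapsto-z_2$. Therefore $(M,1)$ and $(M,-1)$ give the same $\delta^w$. ∎

From now on, $\lesssim$ hides factors depending only on $K$, and $c,c'$ denote such positive constants. Both links of Section 4 have a density $f\le1$ with $|f'(y)|\le e^y$ and $\int|f'|\le1$, and $f(y)e^{-y}$ is positive and decreasing.

**Lemma 2.** *Let $P_m$ be the empirical law of $m$ independent observations from $P$.*

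*(a) Let $\xi$ have sub-exponential norm at most $A$, let $V$ be real, and let $1\le x\le m$. With probability at least $1-4e^{-x}$,*

$$\sup_y|(P_m-P)\,\xi1(V\ge y)|\lesssim A\sqrt{x/m}.$$

*The same holds for an average of such suprema with respect to a fixed probability measure.*

*(b) Let $V\in\mathbb R^{p+1}$ have coordinates of sub-Gaussian norm $\lesssim1$, let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $\rho>0$. With probability at least $1-2/p$,*

$$\sup_{\|w\|_1\le\rho}|(P_m-P)\phi(w^\top V)|\lesssim\rho\sqrt{\log p/m}.$$

*Proof.* Call the supremum $R$, and symmetrize with independent signs $e_k$. In (a), the symmetrized sums are partial sums in decreasing order of $V_k$. By Lévy's inequality, the tail of their maximum modulus is at most twice that of the full sum. Thus, for $0<\theta\le c'/A$,

$$Ee^{\theta mR}\le2E\exp\Big(2\theta\Big|\sum_ke_k\xi_k\Big|\Big)\le4\exp(cm\theta^2A^2).$$

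By Jensen's inequality this bound passes to averages. Apply Markov's inequality with $\theta=c'\sqrt{x/m}/A$.

In (b), the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes $\phi$ from the symmetrized supremum, inside any convex increasing function, at the cost of a factor 2. So

$$Ee^{\theta mR}\le E\exp\Big(4\theta\rho\Big\|\sum_ke_kV_k\Big\|_\infty\Big)\le2(p+1)\exp(cm\theta^2\rho^2),$$

and Markov's inequality again applies. ∎

Part (a) includes ordinary means, by letting $y\to-\infty$. For $\phi=|\cdot|$, homogeneity makes (b) hold for all $\rho$ at once.

**Lemma 3.** *Let Assumption 3 hold, let $v$ be a unit vector, and let $1\le x\le cn_0$. With probability at least $1-c'e^{-x}$,*

$$\|\bar Y-\pi\|_\infty+\|\hat H-H\|_\infty+|v^\top(d-\delta)|\lesssim\sqrt{x/n}.$$

*In the setting of Theorem 5, also $|v^\top\{\nabla\hat\Psi(\beta^*)-d\}|\lesssim\varepsilon\sqrt x$.*

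*Proof.* Lemma 2(a) bounds $\bar Y-\pi$ and $\bar N-EN$, and gives $\bar Y\ge1/(2K)$. Now write

$$\hat H-H=\int(\bar Y^{-1}-\pi^{-1})\,d\bar N+\int\pi^{-1}d(\bar N-EN),$$

and integrate the last term by parts. This bounds $\hat H-H$. Note that $1/K\le H(\tau)\le K$.

Put $V=v^\top Z$. Replacing $\hat H$ by $H$ in (1) changes $v^\top d$ by at most $\|\hat H-H\|_\infty n^{-1}\sum_i|V_i|$. What remains is a mean of independent sub-Gaussian variables with expectation $v^\top\delta$. This proves the first claim.

Next put $W=Z^\top\beta^*$ and $G(u)=v^\top g_P(\beta^*,u)$. For $0<u\le u^*:=1-e^{-K-2}$, the intercept $b=b_P(\beta^*,u)$ is bounded above, because $u\ge F(b-y)\Pr(|W|\le y)$ for all $y$. Hence $Ef(b+W)\gtrsim e^b$, and

$$|G'(u)|=\frac{|E[V\{f(b+W)-f(b)\}]|}{Ef(b+W)}\lesssim E(|VW|e^{|W|})\lesssim\sigma. \tag{10}$$

Also $G(0+)=0=G(0)$.

The function $F(b+W)$ is a mixture of indicators $1(W\ge y)$, and

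$$F(b+W)-F(b)=\int_0^1\!\!\int f'(y)\,W1\{W\ge(y-b)/\theta\}\,dy\,d\theta.$$

So Lemma 2(a) gives, uniformly in $b$, both $|(P_m-P)F(b+W)|\lesssim\sqrt{x/m}$ and

$$|(\mathrm{Cov}_{P_m}-\mathrm{Cov}_P)\{V,F(b+W)\}|\le\sup_y|(P_m-P)VW1(W\ge y)|+|P_mV|\,P_m|W|\lesssim\sigma\sqrt{x/m}.$$

Given $0<u\le1-e^{-K-1}$, apply these bounds at $b=b_{P_m}(\beta^*,u)$, and put $u'=PF(b+W)$. Then $|u'-u|\lesssim\sqrt{x/m}$, so $u'\le u^*$. Comparing with $G(u')$ and using (10), we obtain

$$|v^\top g_{P_m}(\beta^*,u)-G(u)|\lesssim\sigma\sqrt{x/m}.$$

Up to an error of this order, $v^\top\nabla\hat\Psi(\beta^*)$ therefore equals $n^{-1}\sum_i\chi\{\hat H(X_i)\}$, where $\chi(y)=e^yG(1-e^{-y})$. The function $\chi$ is bounded and Lipschitz on $[0,K+1]$. So this average is within $O(\sqrt{x/n})$ of $E\chi\{H(X)\}=v^\top\delta$. ∎

The next proof uses the small-ball method of Mendelson (2015).

**Lemma 4.** *In the setting of Theorem 5, there is a $c_0>0$ depending only on $K$ such that, with probability at least $1-c/p$,*

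$$D(v):=v^\top\{\nabla\hat\Psi(\beta^*+v)-\nabla\hat\Psi(\beta^*)\}\ge c_0\|v\|^2$$

*whenever $\|v\|\le1$ and $\|v\|_1\le6\sqrt s\|v\|$.*

*Proof.* By (8), every term of $D(v)$ is nonnegative. Keep those with $X_i=\tau$. By Lemma 3, they form a fraction at least $1/(2K)$, and $u=1-e^{-\hat H(\tau)}$ is bounded away from 0 and 1.

Let $\eta,\eta'$ be as in (8) for $P_m$, $\beta^*$ and $\beta^*+v$. Lemma 2(b) gives $P_m|Z^\top\beta^*|+P_m|Z^\top v|\lesssim1$. By Markov's inequality both intercepts are then bounded, so $P_m|\eta|+P_m|\eta'|\lesssim1$.

Write $\eta'-\eta=\ell\zeta$, where $\zeta=w^\top(1,Z)$, $\|w\|=1$ and $\ell\ge\|v\|$. Then $\|w\|_1\le7\sqrt s$. For every fixed unit $w$ we have $E\zeta^2\ge1/K$ and $E\zeta^4\lesssim1$. The Paley–Zygmund inequality gives $E\min(|\zeta|,1)\ge3c$ for some $c$. By Lemma 2(b), $P_m\min(|\zeta|,1)\ge2c$ uniformly over these $w$, if $c_1$ is large.

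Choose a constant $M$ such that $B=\{|\eta|\le M,|\eta'|\le M\}$ has $P_m(B^c)\le c$. Then $P_m(\zeta^21_B)\ge\{P_m(|\zeta|1_B)\}^2\ge c^2$. The right side of (8) is therefore at least $c^2\|v\|^2\min_{|y|\le M}f(y)$. ∎

*Proof of Theorem 5.* Put $\xi=\nabla\hat\Psi(\beta^*)-d$. Apply Lemma 3 to the coordinate vectors with $x=2\log p$. Apply it also to a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal M}$, of size at most $5^s$, with $x=s\log5+\log p$. With probability at least $1-c_3/p$, the conclusion of Lemma 4 holds together with

$$\|\xi\|_\infty\le\lambda/2,\qquad\|\xi_{\mathcal M}\|\lesssim\varepsilon\sqrt{s+\log p}.$$

Consider a stage with unpenalized set $\mathcal A$ such that $|\mathcal A\triangle\mathcal M|\le s$, and put $\mathcal E=\mathcal A\cup\mathcal M$. Let $\beta^*+v$ minimize the objective subject to $\|v\|\le1$. The optimality condition in the direction of $\beta^*$ gives

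$$0\le D(v)\le|v_{\mathcal M}^\top\xi_{\mathcal M}|+\lambda\|v_{\mathcal A\triangle\mathcal M}\|_1-\tfrac12\lambda\|v_{\mathcal E^c}\|_1.$$

Hence $\|v_{\mathcal E^c}\|_1\le3\|v_{\mathcal E}\|_1$, and so $\|v\|_1\le4\sqrt{2s}\|v\|$. Lemma 4 now yields

$$c_0\|v\|\le\|\xi_{\mathcal M}\|+\lambda|\mathcal A\triangle\mathcal M|^{1/2}. \tag{11}$$

For large $c_1$ this forces $\|v\|<1$. By convexity, the constrained minimizers are then exactly the global ones. Taking $\mathcal A=\emptyset$ proves (a).

For (b), put $e_r=|\mathcal A_r\triangle\mathcal M|^{1/2}$. Every $j\in\mathcal A_r\triangle\mathcal M$ has $|\hat\beta_j^{(r)}-\beta_j^*|\ge\gamma$. For large $c_5$, (11) thus gives $e_r\le(1+e_{r-1})/4$. By induction, $e_r\le\sqrt s$ and $e_r\le1/3+4^{-r}\sqrt s$. So $\mathcal A_r=\mathcal M$ for $r\ge1+\log_2s$, and (11) gives the error bound at all later stages. ∎

*Proof of Theorem 6.* We use two families of models indexed by $\omega\in\mathbb R^{p-1}$ with $\|\omega\|\le1/2$.

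In the first family, $Z$ is standard Gaussian and $\alpha^0=(0,\omega)$. The panel carries no information. The Kullback–Leibler divergence for one linked, uncensored record is $\exp(\|\omega-\omega'\|^2/2)-1$. So the divergence for the available data is at most $n\|\omega-\omega'\|^2$.

In the second family, let $(V,Z')$ be standard Gaussian in $\mathbb R\times\mathbb R^{p-1}$, put $\rho=\sigma/2$, and set

$$Z=(V+\omega^\top Z',\,Z'),\qquad\alpha^0=\rho(1,-\omega).$$

The covariance eigenvalues lie in $[1/4,9/4]$, and $Z^\top\alpha^0=\rho V$. The law of the outcomes $O$ therefore does not depend on $\omega$. The panel contributes a divergence of $m\|\omega-\omega'\|^2/2$.

It remains to bound the contribution of $d$. Let $r_i=\Delta_i-\hat H(X_i)$. If $r=0$, then $d=0$. Otherwise $G=\sum_ir_iZ_i'/\|r\|$ is standard Gaussian given $(O,V_1,\dots,V_n)$, and

$$nd=\Big(\sum_ir_i\big\{V_i+\omega^\top G\,r_i/\|r\|\big\},\ \|r\|G\Big).$$

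Given $(O,G)$, the $V_i$ are independent with densities proportional to $e^{-\phi_i}$, where $\phi_i(y)=y^2/2-\rho\Delta_iy+X_ie^{\rho y}$. Changing $\omega$ to $\omega'$ shifts the variable in braces by $h_i=(\omega-\omega')^\top G\,r_i/\|r\|$. Since $E\{\phi_i'(V_i)\mid O\}=0$, the conditional divergence for that variable is

$$E\{\phi_i(V_i+h_i)-\phi_i(V_i)\mid O,G\}=h_i^2/2+X_iE(e^{\rho V_i}\mid O)(e^{\rho h_i}-1-\rho h_i).$$

The conditional law of $V_i$ is $N(\rho\Delta_i,1)$ reweighted by a decreasing function, so $E(e^{\rho V_i}\mid O)\le e^{3\rho^2/2}<2$. Given $O$, the $h_i$ are centred Gaussian with variances $v_i$ summing to $\|\omega-\omega'\|^2\le1$. Averaged over $G$, the display is at most $v_i/2+2\rho^2v_i\le v_i$. By data processing, the total divergence in the second family is at most

$$(m/2+1)\|\omega-\omega'\|^2,$$

whatever the value of $n$.

For $1\le k\le\sqrt p$, the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides $M\ge p^{ck}$ unit vectors in $\mathbb R^{p-1}$ with distinct supports of size $k$ and mutual distances at least $1/2$. Multiply them by $c'(k\log p/n)^{1/2}$ in the first family and by $c'(k\log p/m)^{1/2}$ in the second. For small $c'$ and $k<s$, the models lie in $\mathcal P(s,\sigma)$ and all pairwise divergences are at most $\frac14\log M$.

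As $M\ge16$, Fano's inequality shows that every rule for choosing among the models errs with probability at least $1/2$ under one of them. In one of the two families, the coefficient vectors are separated by a constant multiple of $\varepsilon\sqrt{k\log p}$. Take $k=s-1$ for (a) and $k=1$ for (b). ∎

*Proof of Theorem 7.* Put $\varepsilon_0=(\log p/n_0)^{1/2}$ and $W=Z^\top\alpha^0$, and let $P$ now denote the law of $(Z,C)$. We use Lemmas 2–3 with $x=2\log p$ and a union bound over coordinates.

*Step 1: the provisional baseline.* We have $\bar Y(t)\ge1/(2K)$ and $P_m(C\ge t)\ge1/(2K)$, so $0<q(t)\le P_m(C\ge t)-1/(4K)$. Hence (7) has a root, which is bounded above uniformly in $t$ and $\beta\in\mathcal B$. Assumption 3 and $|W|\le K$ also show that $|a^0(\tau)|\lesssim1$.

Write $A_\beta=\exp(a_\beta)$, $A^0=\exp(a^0)$ and $\kappa(A,y)=\partial F(\log A+y)/\partial A$. For bounded $A\ge0$ and $|y|\le K$, the function $\kappa$ is bounded, bounded away from zero, and Lipschitz in $A$. The left side of (7) thus has slope $\gtrsim1$ in $A$.

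Since $F(\log A+W)=\int_0^A\kappa(A',W)\,dA'$, the averaged form of Lemma 2(a) gives

$$\sup_t|(P_m-P)[1(C\ge t)F\{a^0(t)+W\}]|\lesssim\varepsilon_0. \tag{12}$$

The expectation here is $\Pr(C\ge t)-\pi(t)$, which is within $O(\varepsilon_0)$ of $q(t)$. Hence $\|A_{\alpha^0}-A^0\|_\infty\lesssim\varepsilon_0$. Consequently $a_{\alpha^0}(\tau)$ is bounded, and $S^*(t|z)=1-F\{a_{\alpha^0}(t)+z^\top\alpha^0\}$ is within $O(\varepsilon_0)$ of $S(t|z)$ on the support of $\hat Q$.

*Step 2: its dependence on $\beta$.* Subtracting (7) at consecutive grid points $t<t'$ gives

$$|A_\beta(t')-A_\beta(t)|\lesssim|q(t')-q(t)|+P_m(t\le C<t').$$

So $A_\beta$ has total variation $\lesssim1$. The derivative of $a_\beta(t)$ in a direction $v$ is

$$-\frac{P_m[1(C\ge t)\,\kappa\{A_\beta(t),\beta^\top Z\}\,v^\top Z]}{P_m[1(C\ge t)\,\kappa\{A_\beta(t),\beta^\top Z\}]}.$$

For each panel member, the weight $1(C\ge t)\kappa$ has supremum and variation $\lesssim1$. The denominator is $\gtrsim1$. Integrating along a segment in $\mathcal B$, we obtain

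$$\|a_\beta-a_{\beta'}\|_V\lesssim P_m|(\beta-\beta')^\top Z|,\qquad\|a_\beta-a_{\beta'}\|_\infty\le2K. \tag{13}$$

*Step 3: the gradient at $(\alpha^0,a_{\alpha^0})$.* We claim that $|\int hS^*d\hat Q-\int hS\,dQ|\lesssim\varepsilon_0$, uniformly over $h=z_j$ and $h=1(t\le y)$. Since $\max_jP_m|Z_j|\lesssim1$, Step 1 allows us to replace $S^*$ by $S$. Since $t\mapsto S(t|Z)1(t\le C\wedge y)$ is monotone and bounded, Lemma 3 allows us to replace $\hat H$ by $H$. For $h=z_j$, a centred mean of sub-Gaussian variables remains. For $h=1(t\le y)$, there remains

$$(P_m-P)\{S(C|Z)1(C\le y)\}+\int_0^y(P_m-P)\{1(C\ge t)S(t|Z)\}\,dH(t).$$

Lemma 2(a) and (12) bound these terms, proving the claim.

The errors in $P_mZ$, in $d$ and in the empirical distribution function of $X$ are also $O(\varepsilon_0)$ in supremum norm. Every grid function $h$ is a combination of indicators $1(t\le y)$ whose absolute coefficients sum to $\|h\|_V$. So by (3), for large $c_2$, the derivative of $L$ at $(\alpha^0,a_{\alpha^0})$ in any direction $(v,h)$ has modulus at most $\frac12\lambda(\|v\|_1+\|h\|_V)$.

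*Step 4: contraction.* Let $\rho_r=\|a_{\alpha^0}-a_{\hat\beta^{(r)}}\|_V$, which is $\lesssim1$ by (13). At stage $r$, put $h^*=a_{\alpha^0}-a_{\hat\beta^{(r-1)}}$ and $v=\hat\beta^{(r)}-\alpha^0$. The pair $(\alpha^0,h^*)$ is feasible, again by (13). Define

$$\eta=a_{\alpha^0}(t)+z^\top\alpha^0,\qquad\eta'=\eta+(\hat h-h^*)(t)+z^\top v,\qquad D=\int(\eta'-\eta)\{F(\eta')-F(\eta)\}\,d\hat Q.$$

Let $\mathcal M$ be the support of $\alpha^0$. Optimality and Step 3 give

$$0\le D\le\tfrac32\lambda(\|v_{\mathcal M}\|_1+\rho_{r-1})-\tfrac12\lambda\|v_{\mathcal M^c}\|_1.$$

Therefore

$$D\le\tfrac32\lambda(\sqrt s\|v\|+\rho_{r-1}),\qquad\|v\|_1\le4\sqrt s\|v\|+3\rho_{r-1}. \tag{14}$$

At $t=\tau$, both $\eta$ and $\eta'$ are bounded on the panel. With $w=((\hat h-h^*)(\tau),v)$, it follows that

$$\sqrt D\gtrsim P_m\{1(C=\tau)|w^\top(1,Z)|\}.$$

Given $C=\tau$, the mean of $Z$ has norm $\lesssim1$. By Assumption 3, for every fixed $w$ the variable $w^\top(1,Z)$ then has conditional second moment $\gtrsim\|w\|^2$ and fourth moment $\lesssim\|w\|^4$. Its conditional absolute mean is thus $\gtrsim\|w\|$. Lemma 2(b), with $V=1(C=\tau)(1,Z)$, yields $\sqrt D\ge c\|w\|-c'\varepsilon_0\|w\|_1$.

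Since $\sqrt s\,\varepsilon_0$ is small for large $c_1$, combining this with (14) gives

$$\|v\|\lesssim\sqrt s\,\lambda+\sqrt{\lambda\rho_{r-1}}. \tag{15}$$

By (13) and Lemma 2(b), $\rho_r\lesssim\|v\|+\varepsilon_0\|v\|_1$. Equations (14)–(15) then give

$$\rho_r\le c\sqrt s\,\lambda+\rho_{r-1}/2.$$

Hence $\rho_{r-1}\lesssim\sqrt s\,\lambda$ once $r-1\ge\log_2n_0$, and (15) completes the proof. ∎
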